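# Stochastic Search in a Forest with a Quota

Claude

*Autonomous unpublished manuscript*

We study stochastic search in an out-forest when the searcher must accumulate $Q$ units of reward, rather than a single success, at minimum expected cost. Costs are nonnegative, rewards are nonnegative integers, and different edges have independent outcomes. The problem is NP-hard already for $Q=2$, and no index computed from an edge's subtree and the outstanding quota comes within a constant factor of optimal. We give a policy whose expected cost is at most $2-1/Q$ times the optimum. This holds for forests of any depth, and for any dependence between an edge's reward and the successors it releases. A factor of $2+\varepsilon$ is attainable in polynomial time, both for explicitly given forests and for finite-state Markovian bandits with positive costs.

*Key words:* stochastic search; multiarmed bandit; branching bandit; stochastic covering; approximation algorithm

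---

**1. Introduction.** Denardo et al. [5] modeled a research and development project as a search through an out-forest of risky activities, and proved that an index policy is optimal. Sethuraman and Tsitsiklis [11] gave a short proof for a model in which an activity releases an arbitrary random set of its successors. In both papers, one success completes the project. Many projects need more: several viable compounds, a given volume of proven reserves, or a given revenue. Successes then share the cost of their common predecessors, and the worth of an activity depends on what is found elsewhere in the forest.

This paper determines how much of the index theory survives when a quota $Q$ must be met. Exact optimization is NP-hard for $Q=2$. Every index rule of the classical kind, even one that is recomputed as the outstanding quota falls, can lose a factor of order $\sqrt{\log Q}$. Our main result is that a simple *funding policy* loses a factor of at most $2-1/Q$ on every forest with nonnegative costs and nonnegative integer rewards. Under this policy, each edge accumulates credit toward its cost, and edges receive priority in the order in which they are paid off. The guarantee extends to Markovian and branching bandits with finitely many states and positive costs.

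Exact index results are known for branching bandits (Weiss [14]), for Markov chains of which one must reach a target (Dumitriu et al. [7]), and for the selection of one prize from a tree (Boodaghians et al. [1], Zhang [15]). Denardo et al. [4] treat bandits with constraints on *expected* rewards, whereas our quota applies on every sample path. Gupta et al. [9] give constant factors for the opposite problem of maximizing a bandit's reward under a budget.

The closest earlier result is due to Deshpande et al. [6]. In our terms, they treat forests of isolated edges, obtaining a factor of 2 for meeting a quota and a factor of 3 for deciding whether the total reward reaches a threshold. We obtain the same two factors for arbitrary forests. Gupta et al. [8] handle covering problems in which each item is prepared by a Markov chain, but an item's contribution to the constraint is known and the chains do not branch. Jiang et al. [10] give a constant factor for collecting a quota of independent random rewards in a known metric space. To our knowledge, no constant factor was known for our model, or for its special case of Markov chains that earn random rewards as they move.

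The proof combines two known ideas. One is the contraction of a highest-priority edge into its predecessor, used in [11] and by Tsitsiklis [12]. The other is to pay off costs at rates truncated at the outstanding demand. This comes from the knapsack-cover inequalities of Carr et al. [3], as used by Carnes and Shmoys [2] and, adaptively, in [6]. The accounting also resembles Weber's prevailing charges [13]. The new step is to truncate the *total random reward of a contracted group of edges*. Ranking edges by the time at which they were paid off ensures that, at each stage of the contraction, at most one such group is left unfinished. As a result, the loss does not grow with the depth of the forest.

Section 2 describes the model, and §3 proves the main result. Section 4 contains the two negative results and the implementation. Section 5 treats bandits, general loss functions, and threshold decisions.

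**2. The model.** We are given a finite out-forest with edge set $E$, where $|E|=m$. Let $A(e)$ be the set of immediate successors of edge $e$. The *subtree* of $e$ consists of $e$ and all of its successors. An edge without predecessors is a *stem*.

Each edge has a cost $c_e\ge 0$ and a random *outcome* $(r_e,X_e)$. Here $r_e$ is a nonnegative integer reward, and $X_e\subseteq A(e)$. The outcome has a known distribution with finite support, which is otherwise arbitrary. Outcomes of different edges are independent. For $B\subseteq E$, we write $c(B)=\sum_{e\in B}c_e$ and $r(B)=\sum_{e\in B}r_e$.

Initially, the stems are *available*. At each step, the decision maker either stops or attempts an available edge $e$. An attempt costs $c_e$, reveals the outcome of $e$, and collects $r_e$. The edges of $X_e$ then replace $e$ in the available set. Policies may be randomized and history dependent. (A random cost can be replaced by its mean without changing the problem.)

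It is convenient to draw all outcomes in advance and keep them hidden, so that different policies can be run on the same outcomes. An edge is *live* if it is a stem or belongs to $X_e$ for some live edge $e$. Let $R$ be the total reward of the live edges, which is what an exhaustive search would collect.

A positive integer *quota* $Q$ is given. A policy is *admissible* if, with probability one, it collects at least $\min\{Q,R\}$. Thus, it must meet the quota whenever this is possible, and must otherwise collect all the reward there is. We denote by $\mathrm{OPT}$ the least expected cost of an admissible policy. An option to abandon the project at a penalty is represented by an isolated edge with sure reward $Q$.

**2.1. Relation to earlier models.** The following problems are special cases.

(a) *One success.* Consider the linear-utility problem of [5], with the general successor distributions of [11]. Attempting $e$ costs $c_e$ and, with probability $\pi_e$, ends the search with payoff $y_e$. Choose $\Lambda\ge\max\{0,\max_e y_e\}$. Set $Q=1$, count termination as one unit of reward, and charge $c_e+\pi_e(\Lambda-y_e)$ for $e$. Add an abandonment edge of cost $\Lambda$. The expected cost of a policy is then $\Lambda$ minus its expected profit.

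(b) *Several successes.* Give each successful leaf a reward of one. The task is to find $Q$ successful leaves.

(c) *Buying several items under order constraints.* Suppose that opening a box reveals the price of an item and gives access to further boxes. Represent each possible price by a successor edge with that cost and with reward one. The task is to buy $Q$ items at the least expected cost of inspection and purchase.

**3. Main result.** For $Z\subseteq E$ and $e\in E$, define the *block* $K_Z(e)$ as the smallest set that contains $e$ and contains $X_f\cap Z$ whenever it contains $f$. This is the set of edges attempted if we attempt $e$ and then keep attempting the edges of $Z$ that it releases, directly or indirectly. The block depends only on the outcomes in the subtree of $e$. For $q>0$, define the *weight*

$$w_e(Z,q)=\mathbb E\big[\min\{r(K_Z(e)),\,q\}\big].\tag{1}$$

The *funding policy* maintains the outstanding quota $q$, a balance $b_e$ for each edge, and an ordered list $Z$ of *funded* edges. Initially, $q=Q$, $b_e=c_e$, and $Z$ is empty. As long as $q>0$, it applies the following rule.

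(i) If some available edge is funded, attempt the one that comes first in the list, and subtract its reward from $q$.

(ii) Otherwise, hold a *funding round*. Compute $w_e=w_e(Z,q)$ for every $e\notin Z$, whether available or not. If all these weights are zero, stop. If not, let

$$t=\min\{b_e/w_e:\ e\notin Z,\ w_e>0\}.$$

Subtract $tw_e$ from $b_e$ for every $e\notin Z$, and append to the list an edge that attains the minimum. Ties are broken by a fixed rule.

The balances remain nonnegative, and a funded edge has balance zero. Each round but the last funds a new edge, so the policy terminates. Let $F$ be the set of edges that it attempts.

We analyze one funding round at a time. Fix a history $H$ of positive probability at which a round begins. It determines the current $Z$ and $q$, and the set $D$ of edges attempted so far. We have $D\subseteq Z$ and $r(D)=Q-q$, and no available edge belongs to $Z$. Write $K(e)=K_Z(e)$, and let $U=R-r(D)$ be the reward that remains in the forest. For $B\subseteq E$, put

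$$\Phi(B)=\sum_{e\in B\setminus Z}\min\{r(K(e)),\,q\}.$$

In the next two lemmas, $Z$ and $q$ keep their values at $H$, although the policy goes on to change them.

**Lemma 3.1.** (a) *The blocks $K(e)$, for live edges $e\notin Z$, partition the set of live edges outside $D$.*

(b) *Let $B$ be the set of edges attempted by an arbitrary policy, run from the initial state on the same outcomes. Then*

$$\mathbb E\Big[\sum_{e\in B\setminus Z}w_e(Z,q)\ \Big|\ H\Big]=\mathbb E[\Phi(B)\mid H].$$

*Proof.* (a) Let $f\notin D$ be live, and consider the path from a stem to $f$. Its first edge outside $D$ is available, and is therefore outside $Z$. Hence the path has a last edge $e$ outside $Z$, and this is the unique $e\notin Z$ with $f\in K(e)$.

Conversely, let $e\notin Z$ be live. Every edge of $K(e)$ is live. Because $e\notin D$, no edge in the subtree of $e$ belongs to $D$.

(b) The funding policy is deterministic, so conditioning on $H$ fixes the outcomes on $D$ and leaves the other outcomes independent, with their original distributions. Fix $e\notin Z$. Its subtree is disjoint from $D$, so the conditional mean of $\min\{r(K(e)),q\}$ is $w_e(Z,q)$.

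No policy observes an outcome in the subtree of $e$ before attempting $e$. The event $\{e\in B\}$ is therefore determined by the outcomes outside this subtree and the policy's own randomization. Given $H$, it is independent of $r(K(e))$. Summing over $e\notin Z$ gives the identity. □

Let $\rho\ge1$ be an integer upper bound on the reward that any one tree of the forest can yield, and let $\kappa=\min\{Q,\rho\}$.

**Lemma 3.2.** *Given $H$, the following hold with probability one.*

(a) *If $B$ is the set attempted by an admissible policy, then $\Phi(B)\ge\min\{q,U\}$.*

(b) *$\Phi(F)\le(2-1/\kappa)\min\{q,U\}$.*

*Proof.* (a) By admissibility,

$$r(B\setminus D)\ \ge\ \min\{Q,R\}-r(D)\ =\ \min\{q,U\}.$$

Each $f\in B\setminus D$ lies in a block $K(e)$ with $e\notin Z$. Since $e$ is $f$ or a predecessor of $f$, we have $e\in B$. The blocks that appear in $\Phi(B)$ thus have total reward at least $\min\{q,U\}$. The claim follows because $x\mapsto\min\{x,q\}$ is nondecreasing and subadditive.

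(b) The blocks are disjoint, so $\Phi(F)\le U$. This settles the case $U<q$.

Suppose that $U\ge q$ and that $F\setminus Z$ is nonempty. Let $e_1,\dots,e_n$ be its edges, in the order attempted. All of them are attempted after $H$. From $H$ onward, $Z$ is an initial segment of the list, so no edge of $Z$ is available when $e_n$ is selected. Every edge of $Z$ released before that moment has therefore been attempted. In particular, the blocks $K(e_1),\dots,K(e_{n-1})$ have been attempted in full.

These blocks are disjoint from one another and from $D$, and the quota is still unmet when $e_n$ is selected. Their total reward is thus at most $q-1$. The last block lies within one tree, so it contributes at most $\mu=\min\{q,\rho\}$ to $\Phi(F)$. Since $\mu\le q$ and $\mu\le\kappa$,

$$\Phi(F)\ \le\ q+\mu(1-1/\mu)\ \le\ (2-1/\kappa)\,q.\qquad\square$$

It remains to add up the rounds.

**Theorem 3.1.** *The funding policy is admissible, and its expected cost is at most $(2-1/\kappa)\,\mathrm{OPT}\le(2-1/Q)\,\mathrm{OPT}$.*

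*Proof.* If the policy stops with $q>0$, then every unfunded edge has weight zero. By Lemma 3.1(a), $U=0$ with probability one, and the policy has collected $R$. This proves admissibility.

Let $t_i$ and $w_{ie}$ be the step length and the weights in round $i$. Set $w_{ie}=0$ if $e$ was funded before that round. Set all these quantities to zero if round $i$ does not take place or stops the search. The balance updates give, on every sample path,

$$\sum_i t_iw_{ie}\le c_e\quad\text{for all }e,\qquad\text{with equality for }e\in F.\tag{2}$$

Let $B$ be the set attempted by any admissible policy. At each history $H$ that begins round $i$, Lemmas 3.1(b) and 3.2 give

$$\mathbb E\Big[\sum_{e\in F}w_{ie}\ \Big|\ H\Big]\le\Big(2-\frac1\kappa\Big)\,\mathbb E\Big[\sum_{e\in B}w_{ie}\ \Big|\ H\Big].\tag{3}$$

The number $t_i\ge0$ is determined by $H$. Multiply (3) by $t_i$, average over $H$, and sum over $i$. Using (2) at both ends, we obtain

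$$\mathbb E[c(F)]=\sum_i\mathbb E\Big[t_i\sum_{e\in F}w_{ie}\Big]\le\Big(2-\frac1\kappa\Big)\sum_i\mathbb E\Big[t_i\sum_{e\in B}w_{ie}\Big]\le\Big(2-\frac1\kappa\Big)\mathbb E[c(B)].\qquad\square$$

The policy is exactly optimal if $Q=1$, and also if each tree can yield at most one unit of reward. For $Q\ge2$, the bound $2-1/Q$ is tight for this policy. Take two isolated edges with sure rewards $Q-1$ and $Q$, and costs $Q-1-\delta$ and $Q$, for a small $\delta>0$. The policy attempts both, although the second one suffices.

**4. Indices and computation.** The funding policy retains two features of an index policy.

(a) The computation separates across trees. In a round, each tree needs only $q$ to compute its weights, and then only $t$ to update its balances.

(b) If $Q=1$, then $q$ is constant until the search ends, and the order of funding does not depend on the outcomes. The funding policy is then a priority policy. With §2.1(a), this recovers the optimality of priority policies for the linear-utility problem of [5].

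For larger quotas, a balance reflects the earlier values of $q$ as well as the current one. Some such memory is needed. A *memoryless index rule* specifies, for each $q$, a total order on the possible data of an edge and its subtree. When the outstanding quota is $q$, it attempts an available edge that comes first in this order.

**Proposition 4.1.** *For every memoryless index rule and every $n\ge1$, there is an instance with $Q\le2^n$ on which the rule costs at least $\sqrt{n/2}$ times $\mathrm{OPT}$.*

*Proof.* Let $\delta=1/\sqrt{2n}$. All edges will be isolated and have sure rewards. Take $Q=2^n$, one large edge with cost 1 and reward $2^n$, and $n$ small edges with cost $\delta$ and rewards $1,2,\dots,2^{n-1}$. The small edges together fall one unit short, so $\mathrm{OPT}=1$. If the rule attempts all of them, it pays at least $n\delta=\sqrt{n/2}$.

Otherwise, at some outstanding quota $q$, the rule selects the large edge while small edges remain. Let $e$ be the remaining small edge with the greatest reward. The remaining small rewards add up to $q-1$, so $q\le2r_e$. Now consider the instance with quota $q$ that consists of the large edge and two copies of $e$. The rule again selects the large edge and pays 1, whereas $\mathrm{OPT}\le2\delta$. The ratio is at least $1/(2\delta)=\sqrt{n/2}$. □

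Exact optimization becomes hard as soon as a second success is required.

**Proposition 4.2.** *Computing $\mathrm{OPT}$ is NP-hard, even if $Q=2$ and all edges are isolated.*

*Proof.* We reduce from PARTITION. Given positive integers $a_1,\dots,a_n$ with sum $a$, let $\eta=1/(100a^2)$ and $x_j=\eta a_j/a$. Write $x(T)=\sum_{j\in T}x_j$. Edge $j$ has reward 2 with probability $x_j$, reward 1 with probability $x_j$, and reward 0 otherwise. Its cost is

$$c_j=x_j+x_j(\eta-x_j)/2.$$

An additional edge 0 has cost 1 and sure reward 2. The decision process is finite, so it suffices to consider deterministic policies.

Let $V(T)$ be the optimal remaining cost when one unit is outstanding and $T\subseteq\{1,\dots,n\}$ is untried. A policy attempts a sequence of edges from $T$ until one yields a reward, and uses edge 0 if none does. Its cost is $1-\sum_jp_j(2x_j-c_j)$, where the sum runs over the sequence and $p_j\in[1-2\eta,1]$ is the probability of reaching $j$. Since $x_j(1-\eta/2)\le 2x_j-c_j\le x_j$, we obtain

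$$x(T)-3\eta^2\le 1-V(T)\le x(T).\tag{4}$$

From the initial state, a policy attempts an ordered set $S\subseteq\{1,\dots,n\}$ as long as the rewards are zero, and then edge 0. We may assume that it continues optimally after a reward of 1. Let $T_j$ be the set that is untried just after $j$ is attempted, and again let $p_j\in[1-2\eta,1]$ be the probability of reaching $j$. The expected cost is

$$1-\sum_{j\in S}p_j\Big[x_j\big(1-V(T_j)\big)-x_j(\eta-x_j)/2\Big].$$

Put $g_j=x_j\,x(T_j)-x_j(\eta-x_j)/2$, so that $|g_j|\le\eta x_j$. By (4), the $j$th term of the sum differs from $g_j$ by at most $3\eta^2x_j+2\eta|g_j|\le5\eta^2x_j$. Moreover,

$$\sum_{j\in S}x_j\,x(T_j)=\eta\,x(S)-\frac12x(S)^2-\frac12\sum_{j\in S}x_j^2,$$

so $\sum_{j\in S}g_j=x(S)(\eta-x(S))/2$. Hence $\mathrm{OPT}$ is within $5\eta^3$ of

$$1-\frac{\eta^2}{8}+\frac12\min_S\Big(x(S)-\frac\eta2\Big)^2.$$

The last term is zero if a partition exists. Otherwise, it is at least $\eta^2/(8a^2)>10\eta^3$. □

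We now turn to the implementation. Suppose that each outcome distribution is given as a list with rational probabilities, and that the costs are rational. Let $s$ be the total length of the lists, where an outcome $(r,X)$ counts as $1+|X|$. The contractions in [11] can produce exponentially many successor sets. We never need the distribution of these sets, because (1) involves only the reward of a block.

**Theorem 4.1.** *The funding policy can be executed with $O(msQ^2)$ arithmetic operations. For every $\varepsilon\in(0,1)$, there is an admissible variant with expected cost at most $(2-1/\kappa)\,\mathrm{OPT}/(1-\varepsilon)$. Its running time is polynomial in $1/\varepsilon$ and the input size, with $Q$ and the rewards written in binary.*

*Proof.* Fix $Z$ and $q$, and let $Y_e=\min\{r(K_Z(e)),q\}$. Then

$$Y_e=\min\Big\{r_e+\sum_{f\in X_e\cap Z}Y_f,\ q\Big\}.\tag{5}$$

The variables $Y_f$, $f\in A(e)$, are independent of one another and of $(r_e,X_e)$. Working upward from the leaves, we obtain all the distributions by truncated convolution in $O(sq^2)$ operations. There are at most $m+1$ rounds, which proves the first claim.

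For the second claim, let $J=\lceil\varepsilon^{-2}\rceil$. When computing the weights, replace each reward $r$ by an independent random rounding to one of the two neighboring multiples of $q/J$, with mean $r$. The rounding has variance at most $qr/J$. The variables in (5) now take at most $J+1$ values, so the resulting weights $\hat w_e$ can be computed exactly in $O(sJ^2)$ operations. We claim that

$$(1-\varepsilon)\,w_e\le\hat w_e\le w_e.\tag{6}$$

Condition on the outcomes, and let $x$ be the reward of the block. We may assume $x>0$. The rounded reward $\hat x$ has mean $x$ and variance at most $\varepsilon^2qx$. Jensen's inequality gives $\mathbb E\min\{\hat x,q\}\le\min\{x,q\}$. For the lower bound, there are two cases.

If $x\ge q/2$, use

$$\min\{\hat x,q\}\ge\min\{x,q\}\Big(1-\frac{(x-\hat x)^+}{x}\Big),\qquad \mathbb E(x-\hat x)^+=\tfrac12\mathbb E|x-\hat x|\le\tfrac12\varepsilon\sqrt{qx}\le\varepsilon x.$$

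If $x<q/2$, use $(\hat x-q)^+\le(\hat x-x)^2/(4(q-x))$. This gives $\mathbb E\min\{\hat x,q\}\ge x-\varepsilon^2x/2$. Averaging over the outcomes proves (6).

Run the policy with $\hat w_e$ in place of $w_e$. The two weights vanish together, so admissibility is preserved. The lemmas and (2) are unaffected, and (3) loses only the factor $1/(1-\varepsilon)$.

Finally, the weights of a round are multilinear in the probabilities of the rounded edge outcomes, so they have a common denominator of polynomial length. The update $b_e\leftarrow b_e-b_f\hat w_e/\hat w_f$, where $f$ is the newly funded edge, multiplies a common denominator of the balances by one integer of polynomial length. All numbers therefore have polynomial length throughout. □

**5. Extensions.** We give three further applications of the argument.

*Markovian and branching bandits.* Suppose that there are finitely many *types* of activity. Each type has a positive cost and a finitely supported outcome, which consists of a nonnegative integer reward and a finite collection of new activities of specified types. The search starts with finitely many activities, and types may recur. If an activity always releases at most one new activity, we have a multiarmed bandit whose arms are finite Markov chains, possibly with cycles. The funding policy now keeps one balance per type, and funds all activities of a type together.

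**Theorem 5.1.** *In this model, the funding policy terminates with probability one, is admissible, and has expected cost at most $(2-1/Q)\,\mathrm{OPT}$. For arms that are finite Markov chains with rational data, the factor $2/(1-\varepsilon)$ is attainable with computation per step that is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Unfold the process into a countable out-forest. The set $Z$ is always a union of types, so weights and balances depend only on the type. The number of rounds is at most one more than the number of types.

Every edge has finitely many predecessors, and all sums in §3 have nonnegative terms. Lemmas 3.1 and 3.2(a) therefore hold as stated. In Lemma 3.2(b), we apply the argument to each finite initial segment of $e_1,e_2,\dots$ and pass to the limit. The cost bound follows as before.

There are finitely many combinations of a type, a set $Z$, and a value $q$. The positive weights are thus bounded away from zero, and the step lengths $t_i$ are bounded. The lemmas give $\mathbb E[c(F)]\le2Q\sum_i\mathbb E[t_i]<\infty$. Because costs are positive, the policy terminates with probability one. Admissibility follows as in Theorem 3.1.

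For Markov chains, use the rounded weights. Inequality (6) extends to infinite blocks by monotone convergence. Each weight is $q/J$ times the sum, over $j=1,\dots,J$, of the probability that the rounded block reward reaches $jq/J$. These are hitting probabilities in a finite chain that records the arm's state and one of $J+1$ reward levels. They can be found by solving linear systems of polynomial size. □

*General losses.* Return to finite forests. Suppose that the decision maker may stop at any time, and then pays $\ell(x)$ if the reward collected is $x$. Let $\ell$ be any nonnegative, nonincreasing function on the nonnegative integers, given by a finite list of steps. No convexity is assumed.

**Corollary 5.1.** *A funding policy minimizes the expected sum of search cost and loss to within a factor of 2. The factor $2/(1-\varepsilon)$ is attainable in polynomial time.*

*Proof.* We may assume that $\ell$ is not constant. Let $z_0>z_1>\dots>z_n=0$ be the left endpoints of its steps, and set $Q=z_0$. Add a separate deterministic path whose $i$th edge has reward $z_{i-1}-z_i$ and cost $\ell(z_i)-\ell(z_{i-1})$. If $x$ units have been collected in the original forest, the cheapest way to complete the quota along this path costs exactly $\ell(x)-\ell(Q)$.

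A policy for the loss problem therefore gives an admissible policy whose cost is smaller by $\ell(Q)$. Conversely, an admissible policy can be followed with the added edges only simulated, and its search cost plus loss is then at most its cost plus $\ell(Q)$. Since $\ell(Q)\ge0$, the claims follow from Theorems 3.1 and 4.1. □

*Threshold decisions.* Finally, let the rewards in a finite forest be integers of either sign. The task is to determine with certainty whether $R\ge\theta$, for a given integer $\theta$. This models a study that ends as soon as a project is known to be viable or known not to be.

**Theorem 5.2.** *There is a policy that decides whether $R\ge\theta$ at no more than 3 times the minimum expected cost. The factor $3/(1-\varepsilon)$ is attainable in polynomial time.*

*Proof.* Let $\underline v_e$ and $\overline v_e$ be the least and greatest possible total reward of the live edges in the subtree of $e$, given that $e$ is live. These numbers are computed upward from the leaves. Let $\underline v$ and $\overline v$ be their sums over the stems. Define two nonnegative rewards,

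$$r'_e=r_e+\sum_{f\in X_e}\underline v_f-\underline v_e,\qquad r''_e=\overline v_e-r_e-\sum_{f\in X_e}\overline v_f.$$

After a set $D$ has been attempted, the least and greatest possible values of $R$ are $\underline v+r'(D)$ and $\overline v-r''(D)$. The answer is therefore known exactly when one of the two outstanding quotas

$$q'=\theta-\underline v-r'(D),\qquad q''=\overline v-\theta+1-r''(D)$$

is nonpositive. Run the funding policy while both are positive, replacing $\min\{r(K),q\}$ in the weights and in $\Phi$ by

$$\min\Big\{\frac{r'(K)}{q'}+\frac{r''(K)}{q''},\ 1\Big\}.$$

Lemma 3.1 is unchanged. A policy that determines the answer meets one of the two quotas, so the proof of Lemma 3.2(a) gives $\Phi(B)\ge1$. Applied to exhaustive search, this also shows that the weights cannot all vanish while the answer is unknown.

In the proof of Lemma 3.2(b), the completed blocks meet neither quota, so they contribute less than 2. The last block contributes at most 1. Thus $\Phi(F)\le3$, and the rounds are summed as in Theorem 3.1. The rounding in Theorem 4.1 does not use integrality, so it applies to the rewards $r'_e/q'+r''_e/q''$, truncated at 1. □

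Proposition 4.2 concerns exact optimization only. We do not know whether a polynomial-time policy can achieve a constant factor below 2 for all quotas.
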